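# SPRO: Shortest Paths with Reject Option for Minimax Early Exit under a Limited Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to tune an Early Exit network is to treat each of its $M$ heads as a separate classifier with reject option. We determine exactly what this reduction can guarantee. Given regular risk–coverage curves for the heads, the smallest risk that any exit rule can guarantee under a budget is obtained from a shortest path whose edge lengths are Chow's risks. A mixture of two threshold cascades attains it. On a least favourable network, no rule does better, even one that reads all computed activations and knows the distribution. We then learn this guarantee from $n$ labeled instances, in polynomial time and without ever exceeding the batch budget. The estimation error has the optimal order $\sqrt{\log M/n}$, with a constant that depends on neither the costs nor the budget.

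## 1 Introduction

A deep classifier spends the same computation on every input, although many inputs can be labeled after a few layers. Early Exit networks use this fact by attaching prediction heads to intermediate layers (Teerapittayanon et al., 2016). In *Budgeted Batch Classification* (Huang et al., 2018), a batch shares a fixed amount of computation, and one must decide where each instance leaves the network.

Valade, Hebiri and Gay (2025) reduce this problem to classification with reject option. Their method, EERO, turns the risks and costs of the heads into exit rates by exponential weighting, and then calibrates a threshold at each head. Every input to the method concerns one head at a time, so there is no search over vectors of thresholds.

However, the instances that reach a head have been selected by the earlier heads, and the head may behave badly on exactly those instances. The oracle inequality stated for EERO overlooks this selection and fails in general (Section 4.1). This leaves three questions. What accuracy can be guaranteed from head-by-head information? Are reject options the right rules, or could patience, voting or learned gates guarantee more? How much data is needed?

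**Contributions.** We answer these questions with a procedure called SPRO (Shortest Paths with Reject Option).

(i) We compute the exact minimax risk $V(b)$ at budget $b$ over all networks with given regular risk–coverage curves. Cascades of reject options are optimal among all exit rules (Theorem 3.3).

(ii) We prove an oracle inequality with leading term $V(b)$ and remainder of order $\sqrt{\log M/n}+1/\sqrt T$, where $T$ is the batch size. It holds for arbitrary heads and for all budgets at once (Theorem 3.6).

(iii) We show that the dependence on $M$ and $n$ is optimal (Proposition 3.7). Choosing a whole cascade therefore needs the same order of data as choosing a single head.

Section 2 discusses earlier work. Section 3 gives the framework and the procedure, and Section 4 compares them with existing strategies. All proofs are in the Appendix.

## 2 Related work

Exit thresholds have been derived from a geometric distribution of exits (Huang et al., 2018) or tuned by genetic search (Wang et al., 2021). Patience rules wait for several heads to agree (Zhou et al., 2020). When the joint distribution is known, the optimal rule solves a stopping problem (Trapeznikov and Saligrama, 2013; Liu et al., 2026), and it need not be a confidence threshold (Jitkrittum et al., 2023). Valkanas et al. (2025) search a grid of threshold vectors and obtain a remainder of order $\sqrt{M/n}$, up to a logarithm.

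The reject option goes back to Chow (1957, 1970), and risk–coverage curves were studied by El-Yaniv and Wiener (2010). Calibrating the stages of a cascade separately is an established practice; see for instance Dou et al. (2026). The elementary bounds (1) below are of this kind. Our contribution is to show that optimizing them is exactly minimax, and that this can be done at the optimal rate.

Three works on unknown dependence are closest to ours.

- Guo, Wu and Yiu (2026) consider sequences of models, each described by a price and a rate. They show that the smallest worst-case expected *cost* is the length of a shortest path. Our problem adds wrong answers and the choice of thresholds. Our lower bound must also cover rules that combine several outputs to infer the label.
- De Oliveira, Ishii and Lin (2021) study free information sources with unknown correlation. With two states and two actions, they prove that using one best source is optimal. With sequential costs, a chain of sources takes its place. Like them, we obtain the given marginals by adding noise to a more informative experiment.
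- Müller and Rüschendorf (2001) find extremal optimal stopping values under fixed marginals. Their payoffs are observed, whereas our losses depend on a hidden label.

## 3 Method

We first solve the problem when the curves of the heads are known, and then when they are estimated.

### 3.1 Statistical framework – heads with reject option

Let $(X,Y)$ be a random pair with $Y\in[K]$ and $K\ge2$. A *network* has $M\ge 2$ levels, described by σ-fields $\mathcal F_1\subset\dots\subset\mathcal F_M\subset\sigma(X)$. Here $\mathcal F_\ell$ represents everything computed up to head $\ell$. That head outputs an $\mathcal F_\ell$-measurable label $g_\ell$ and score $S_\ell\in[0,1]$. We assume that the scores have no atoms, which random tie-breaking ensures.

Exiting at head $\ell$ costs $B_\ell$, with $B_1<\dots<B_M$. A batch of $T$ i.i.d. instances has total budget $B>TB_1$. We write
$$c_\ell=B_\ell-B_1,\qquad b=B/T-B_1>0 .$$

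An *exit rule* is a stopping time $\tau\in[M]$ together with a label $\hat Y$ determined by the information at time $\tau$. It may use independent randomness, and $\hat Y$ need not be the output of a head. Its risk is $\mathbb P(\hat Y\ne Y)$ and its cost is $\mathbb E c_\tau$.

At threshold $\theta\in[0,1]$, head $\ell$ accepts if $S_\ell\ge\theta$ and rejects otherwise. Put
$$r_\ell(\theta)=\mathbb P(S_\ell\ge\theta,\ g_\ell\ne Y),\qquad s_\ell(\theta)=\mathbb P(S_\ell<\theta),\qquad R_\ell=r_\ell(0).$$
The *risk–coverage curve* $\rho_\ell:[0,1]\to[0,1]$ is defined by $\rho_\ell(1-s_\ell(\theta))=r_\ell(\theta)$. *Chow's risk* at rejection price $d\ge0$ is
$$\Phi_\ell(d)=\min_{q\in[0,1]}\{\rho_\ell(q)+d(1-q)\}.$$

**Definition 3.1.** A *cascade* $h$ consists of heads $1=\ell_1<\dots<\ell_k$ and thresholds $\theta_1,\dots,\theta_k$, with $\theta_k=0$. It returns the label of the first of these heads that accepts. Abbreviating $r_j=r_{\ell_j}(\theta_j)$ and $s_j=s_{\ell_j}(\theta_j)$, its *certified risk* and *certified cost* are
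$$\bar R(h)=\sum_{j=1}^k r_j,\qquad \bar C(h)=\sum_{j=1}^{k-1}(c_{\ell_{j+1}}-c_{\ell_j})\,s_j. \tag{1}$$
For a mixture $\mu$ of cascades, both quantities are averaged. We set
$$V(b)=\min\{\bar R(\mu):\ \bar C(\mu)\le b\}.$$

The function $V$ depends only on the curves and the costs.

**Proposition 3.2.** *Every mixture $\mu$ has risk at most $\bar R(\mu)$ and cost at most $\bar C(\mu)$. The value $V(b)$ is attained by a mixture of two cascades. Moreover,*
$$V(b)=\max_{\lambda\ge0}\{W(\lambda)-\lambda b\}, \tag{2}$$
*where $W(\lambda)=\min_h\{\bar R(h)+\lambda\bar C(h)\}$ is the length of a shortest path:*
$$W(\lambda)=\min_{1=\ell_1<\dots<\ell_k}\Big\{\sum_{j<k}\Phi_{\ell_j}\big(\lambda(c_{\ell_{j+1}}-c_{\ell_j})\big)+R_{\ell_k}\Big\}. \tag{3}$$

Each selected head thus solves Chow's problem, with a rejection price proportional to the cost of reaching the next selected head.

We call a curve *regular* if it is convex, vanishes at $0$, and has slopes in $[0,1-1/K]$. This means that the conditional error probability does not increase with the score and never exceeds that of a random guess. A head scored by its calibrated maximum probability has a regular curve.

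The bounds (1) look wasteful, since they charge each head for instances that have already left. Our first main result shows that they give the best possible guarantee.

**Theorem 3.3.** *Fix the costs, a budget $b>0$ and regular curves $\rho_1,\dots,\rho_M$. Let $\mathcal P$ be the class of all distributions and networks with these curves. Then*
$$\max_{P\in\mathcal P}\ \ \inf_{(\tau,\hat Y):\ \mathbb E c_\tau\le b}\ \mathbb P(\hat Y\ne Y)\ =\ V(b).$$
*One mixture of two cascades, specified by heads and coverages, has cost at most $b$ and risk at most $V(b)$ on every $P\in\mathcal P$.*

The infimum allows the rule to know $P$. Hence no smaller function of the curves can be the leading term of an oracle inequality, whatever the procedure and the amount of data.

The proof turns the distances in (3) into the law of a latent difficulty $\xi$. It then builds a network in which further computation never reduces the expected error by more than its price.

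**Remark 3.4.** The lower bound also holds for schedulers that process the whole batch adaptively. For any one instance, the other instances are just independent randomness.

### 3.2 Data-driven procedure

From now on the heads are fixed and arbitrary, and their curves need not be regular. We observe $n$ i.i.d. labeled instances, independent of the batch.

#### 3.2.1 Structure of optimal cascades

A probability $p$ can be estimated to within about $\sqrt{p/n}$. Adding such errors over the stages in (1) could produce a factor $\sqrt M$, as well as a factor depending on the costs. The next result removes both.

**Proposition 3.5.** *Let $\lambda\ge0$ and $a>0$. Let $h$ minimize $\bar R(h)+\lambda\bar C(h)+a(k-1)$, where $k$ is the number of heads of $h$, and let $W_a(\lambda)$ be the minimum. Put $d_j=\lambda(c_{\ell_{j+1}}-c_{\ell_j})$ for $j<k$. Then*
$$d_j\le1,\qquad \sum_{j<k}d_j\sqrt{s_j}\le2,\qquad \sum_{j=2}^k\sqrt{r_j+a}\le\sqrt5,$$
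*and $W_a(\lambda)\le W(\lambda)+2\sqrt{5a}$.*

This also bounds the number of heads worth using. Take $a=5/m^2$ and apply the duality (2) to cascades with at most $m+1$ heads. A mixture of two such cascades then certifies risk $V(b)+10/m$ at budget $b$, whatever the depth of the network.

#### 3.2.2 Calibration of the thresholds

Fix $\delta\in(0,1)$ and define
$$\epsilon=\sqrt{\frac{\log(8M^2/\delta)}{n}},\qquad \zeta=\frac{3\epsilon}{M}+2\epsilon^2,\qquad \psi(y)=\min\{1,(\sqrt{y+\zeta}+3\epsilon)^2\}.$$
Let $\hat r_\ell$ and $\hat s_\ell$ be the empirical versions of $r_\ell$ and $s_\ell$. In Definition 3.1, replace each $r_j$ by $\psi(\hat r_j)$ and each $s_j$ by $\psi(\hat s_j)$. Denote the resulting values by $\hat V(b)$ and $\hat W(\lambda)$, and an optimal mixture by $\hat\mu$.

This is a linear program on a graph whose nodes are the heads and a sink.

- For $\ell<m$ and each threshold $\theta$, an edge $\ell\to m$ has risk $\psi(\hat r_\ell(\theta))$ and cost $(c_m-c_\ell)\psi(\hat s_\ell(\theta))$. Only the $n$ observed scores and $\theta=1$ need be considered.
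- An edge from $\ell$ to the sink has risk $\psi(\hat r_\ell(0))$ and no cost.

We minimize the risk of a unit flow from head 1 to the sink, subject to cost at most $b$. There are at most $M^2(n+1)$ variables, and decomposing the flow into paths gives $\hat\mu$.

#### 3.2.3 Classification of a batch

For a cascade and a level $\ell<M$, consider the number equal to $\psi(\hat s_j)$ if $\ell_j\le\ell<\ell_{j+1}$, and to $0$ if $\ell\ge\ell_k$. Let $\sigma_\ell$ be its average under $\hat\mu$.

> **Algorithm 1 (SPRO).**
> 1. Compute $\hat\mu$, and give each level $\ell<M$ a quota of $\lfloor T\sigma_\ell\rfloor$.
> 2. For each instance in turn, draw an independent cascade from $\hat\mu$ and run it.
> 3. Moving beyond level $\ell$ uses one unit of its quota. If none remains, stop and return $g_\ell$.

**Theorem 3.6.** *Algorithm 1 never spends more than $B$. Suppose that $\epsilon\le1$. With probability at least $1-\delta$ over the sample, simultaneously for all $b>0$ and $T\ge1$,*
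$$\mathbb E\Big[\frac1T\sum_{i=1}^T\mathbf 1\{\hat Y_i\ne Y_i\}\ \Big|\ \text{sample}\Big]\ \le\ \hat V(b)+\frac6{\sqrt T}\ \le\ V(b)+165\sqrt{\frac{\log(8M^2/\delta)}n}+\frac6{\sqrt T}.$$

The middle term can be computed before the batch is seen. We have not optimized the constants.

Theorem 3.3 shows that the leading term cannot be improved. The standard hypercube argument (Devroye and Lugosi, 1995) shows the same for the estimation rate.

**Proposition 3.7.** *Let $K=2$ and $b\ge c_M$. There are $M$ heads and a law of $X$ with the following property. For every procedure using $n$ labeled instances and any unlabeled data, some conditional law of $Y$ makes its risk at least*
$$V(b)+\frac18\min\Big\{\frac12,\sqrt{\frac{\lfloor\log_2M\rfloor}{8n}}\Big\}$$
*with probability at least $1/7$.*

**Remark 3.8.** The proof of Theorem 3.6 uses no joint statistic of two heads, so each head may be evaluated on its own sample. It also applies when the events $\{g_\ell\ne Y\}$ are replaced by arbitrary events. With $\{g_\ell\ne g_M\}$, it controls disagreement with the full network and needs no labels. With $\{g_\ell\ne Y=g_M\}$, it bounds the excess risk over $R_M$, and errors shared with the last head are not charged repeatedly.

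## 4 Comparison with existing Early Exit strategies

### 4.1 Aggregation with exponential weights

Theorem 3.9 of Valade et al. (2025) bounds the risk of EERO by
$$\min_{\ell:\,B_\ell\le B/T}\{R_\ell+\beta\log(1/\pi_\ell)\},\qquad \pi_\ell\propto1/B_\ell,$$
where $\beta$ is the temperature. Its proof identifies the error of the cascade with $\sum_\ell\varepsilon_\ell R_\ell$, where the $\varepsilon_\ell$ are the exit rates. This identity can fail when exits depend on the instance, and so can the conclusion.

Take two heads with costs $1$ and $3$, an average budget of $2$, and two equally likely groups of inputs. The scores are calibrated, and the error probabilities are:

| | Group 1 | Group 2 | Risk |
|---|---|---|---|
| Head 1 | 0.2 | 0.3 | 0.25 |
| Head 2 | 0 | 0.4 | 0.20 |

Use their value $\beta=0.04$ and let the sample sizes grow. The unconstrained weights satisfy $\varepsilon_2/\varepsilon_1=e^{1.25}/3>1$, so the budget binds and $\varepsilon=(1/2,1/2)$. Group 1 leaves at head 1 and group 2 at head 2. The risk is $0.3$, while the claimed bound is $0.25+0.04\log(4/3)<0.262$.

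Theorem 3.6 supplies a valid inequality with a stronger benchmark. Rejecting everything at head 1 and accepting everything at head $\ell$ is a cascade, so
$$V(b)\le\min\Big\{\sum_\ell\varepsilon_\ell R_\ell:\ \varepsilon\text{ a probability vector},\ \sum_\ell\varepsilon_\ell c_\ell\le b\Big\}. \tag{4}$$
The ratio between the two sides can be arbitrarily large. Let $K=2$, $c_\ell=\ell-1$ and $b=2$. Suppose that head $\ell$ guesses on its least confident fraction $2^{1-\ell}$ of inputs and is correct elsewhere. The right side of (4) is $1/8$, whereas the cascade through all heads gives $V(2)\le2^{-M}$.

### 4.2 Patience, learned gates and joint tuning

These methods are all exit rules. By Theorem 3.3, none guarantees a risk below $V(b)$ from regular curves alone. Any further gain must come from favourable dependence between the heads, or from information that the curves omit.

On a particular network such gains may exist, and the best jointly tuned cascade may have risk well below $V(b)$. We do not claim to match that risk. Bounds such as that of Valkanas et al. (2025) do compete with jointly tuned thresholds, but with a search exponential in $M$ and a remainder polynomial in $M$.

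## 5 Conclusion

The reduction of Early Exit to classification with reject option is exact in the minimax sense. The best guarantee available from regular risk–coverage curves is given by a shortest path through Chow's risks. It can be learned at the rate of single-head selection and enforced under a hard batch budget.

Our results are theoretical, and we report no experiments. The exact lower bound uses a cost that depends only on the depth reached, and a description of each head by score and correctness alone. We leave open the corresponding problem for separately priced models queried in any order, and for heads described class by class.

## References

- Azéma, J. and Yor, M. (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.
- Chow, C. K. (1957). An optimum character recognition system using decision functions. *IRE Trans. Electronic Computers*.
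- Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Information Theory*.
- de Oliveira, H., Ishii, Y. and Lin, X. (2021). Robust aggregation of correlated information. arXiv:2106.00088.
- Devroye, L. and Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition*.
- Dou, Y., Lian, S. and Li, S. (2026). Conformal Cascade: distribution-free accuracy guarantees for multi-tier LLM inference. arXiv:2607.25018.
- El-Yaniv, R. and Wiener, Y. (2010). On the foundations of noise-free selective classification. *JMLR*.
- Guo, D., Wu, J. and Yiu, S. M. (2026). The worst-case expected cost of asking language models in sequence. arXiv:2604.23577.
- Huang, G. et al. (2018). Multi-scale dense networks for resource efficient image classification. *ICLR*.
- Jitkrittum, W. et al. (2023). When does confidence-based cascade deferral suffice? *NeurIPS*.
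- Liu, S. X., Regol, F., Valkanas, A., Rebeschini, P. and Coates, M. (2026). Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
- Müller, A. and Rüschendorf, L. (2001). On the optimal stopping values induced by general dependence structures. *J. Applied Probability*.
- Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*.
- Teerapittayanon, S., McDanel, B. and Kung, H. T. (2016). BranchyNet: fast inference via early exiting from deep neural networks. *ICPR*.
- Trapeznikov, K. and Saligrama, V. (2013). Supervised sequential classification under budget constraints. *AISTATS*.
- Valade, F., Hebiri, M. and Gay, P. (2025). EERO: Early Exit with Reject Option for efficient classification with limited budget. *UAI*. arXiv:2402.03779.
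- Valkanas, A., Pal, S., Rumiantsev, P., Zhang, Y. and Coates, M. (2025). C3PO: optimized large language model cascades with probabilistic cost constraints for reasoning. *NeurIPS*. arXiv:2511.07396.
- Wang, Y. et al. (2021). Not all images are worth 16x16 words: dynamic transformers for efficient image recognition. *NeurIPS*.
- Zhou, W. et al. (2020). BERT loses patience: fast and robust inference with early exit. *NeurIPS*.

# Supplementary Material

## A Proofs

### Proof 1 (Proposition 3.2)

If a cascade errs, one of its heads accepts and errs. If it travels from $\ell_j$ to $\ell_{j+1}$, head $\ell_j$ has rejected. Taking expectations gives the bounds on risk and cost.

The scores have no atoms, so the pairs $(\bar C(h),\bar R(h))$ form a compact subset of the plane. This set contains $(0,R_1)$. The minimum defining $V(b)$ is therefore attained, at a boundary point of the convex hull. Such a point lies on a supporting line, and is thus a mixture of two points of the set.

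Clearly $W(\lambda)\le V(b)+\lambda b$ for all $\lambda\ge0$. The function $V$ is convex and nonincreasing on $[0,\infty)$, so it has a subgradient $-\lambda\le0$ at $b>0$. For this $\lambda$ and every $h$,
$$\bar R(h)\ge V(\bar C(h))\ge V(b)-\lambda(\bar C(h)-b).$$
This proves (2). Minimizing over each threshold separately gives (3). ∎

The duality argument applies to any compact family of cost–risk pairs with nonnegative costs that contains a pair of cost zero. In particular, (2) holds for $\hat V$ and $\hat W$.

### Proof 2 (Theorem 3.3)

The upper bound is Proposition 3.2. For the lower bound we use the following characterization of the increasing concave order (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 4.A).

**Fact.** *Let $\alpha,\beta$ be bounded, nonnegative, nondecreasing functions on $[0,1]$, and let $U$ be uniform on $[0,1]$. The following are equivalent:*

*(a) $\int_0^1\min(\alpha,d)\le\int_0^1\min(\beta,d)$ for all $d\ge0$;*

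*(b) $\int_0^q\alpha\le\int_0^q\beta$ for all $q\in[0,1]$;*

*(c) there is a pair $(A,G)$ with $A\sim\alpha(U)$, $G\sim\beta(U)$ and $\mathbb E[A\mid G]\le G$.*

In (c) we can also draw a uniform $Q$ with $G=\beta(Q)$, conditionally independent of $A$ given $G$. Then $\mathbb E[A\mid Q]\le\beta(Q)$.

Fix $\lambda$ attaining (2). Write $t_\ell=\lambda c_\ell$ and $\bar e=1-1/K$. By regularity,
$$\Phi_\ell(d)=\int_0^1\min(\rho_\ell',d).$$
Thus $\Phi_\ell$ is concave and nondecreasing, $\Phi_\ell(d)\le d$, and $\Phi_\ell(d)=R_\ell$ for $d\ge\bar e$.

**Step 1: from distances to a difficulty variable.** Define
$$D_1=0,\qquad D_m=\min_{\ell<m}\{D_\ell+\Phi_\ell(t_m-t_\ell)\}.$$
By (3), $W(\lambda)=\min_\ell(D_\ell+R_\ell)$. Set $f_1=\Phi_1$ and, for $m\ge2$,
$$f_m(t)=\begin{cases}f_{m-1}(t),&0\le t\le t_m,\\ \min\{f_{m-1}(t),\ D_m+\Phi_m(t-t_m)\},&t\ge t_m.\end{cases}$$
The two formulas agree at $t_m$, because $f_{m-1}(t_m)=D_m$.

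By induction, $f_m$ is continuous, nondecreasing and concave. Indeed, it is concave on each side of $t_m$, and its right slope at $t_m$ is at most that of $f_{m-1}$.

The function $f=f_M$ satisfies $0\le f(t)\le t$ and
$$f(t_\ell)=D_\ell,\qquad f(t_\ell+d)\le D_\ell+\Phi_\ell(d),\qquad f(t)=W(\lambda)\ \text{ for }t\ge t_M+1.$$
Its right derivative is therefore the survival function of a bounded nonnegative random variable. Write this variable as $\xi(U)$, with $\xi$ nondecreasing and $U$ uniform. Then $f(t)=\mathbb E\min(\xi(U),t)$, and so
$$\mathbb E\,\xi(U)=W(\lambda).$$
Put $\xi_\ell=(\xi-t_\ell)_+$. For every $d\ge0$,
$$\int_0^1\min(\xi_\ell,d)=f(t_\ell+d)-f(t_\ell)\le\Phi_\ell(d).$$
The Fact gives
$$\int_0^q\xi_\ell\le\rho_\ell(q)\qquad\text{for all }q\in[0,1]. \tag{5}$$

**Step 2: pooling the hardest instances.** We would like $\xi_\ell$ to be the error probability at level $\ell$, but it may exceed $\bar e$. We replace its upper tail by its mean, as in the construction of Azéma and Yor (1979). Let
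$$u_\ell=\min\Big\{u\in[0,1]:\ \int_u^1(\xi_\ell-\bar e)\ge0\Big\}.$$
By (5), $\int_0^1\xi_\ell\le R_\ell\le\bar e$. Together with continuity, this gives
$$\int_{u_\ell}^1\xi_\ell=\bar e\,(1-u_\ell). \tag{6}$$
Since $\xi_{\ell+1}\le\xi_\ell$, we have $u_\ell\le u_{\ell+1}$. For $u<u_\ell$ the integral $\int_u^1(\xi_\ell-\bar e)$ is negative, so $\xi_\ell(u)<\bar e$ by monotonicity. Define
$$a_\ell(u)=\begin{cases}\xi_\ell(u),&u<u_\ell,\\ \bar e,&u\ge u_\ell.\end{cases}$$
Then $a_\ell(u)\in[0,\bar e]$ is nondecreasing in $u$ and nonincreasing in $\ell$. Moreover,
$$\int_0^q a_\ell\le\rho_\ell(q)\qquad\text{for all }q\in[0,1]. \tag{7}$$
For $q\le u_\ell$ this is (5). For $q>u_\ell$, we use (6), (5) and the bound on the slopes:
$$\int_0^q a_\ell=\int_0^1\xi_\ell-\bar e(1-q)\le\rho_\ell(1)-\bar e(1-q)\le\rho_\ell(q).$$

**Step 3: the activations.** Let $Y$ be uniform on $[K]$ and independent of $U$. Put $\gamma_\ell=1-a_\ell(U)/\bar e$ and $\gamma_{M+1}=1$, so that $0\le\gamma_1\le\dots\le\gamma_{M+1}$.

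Set $Z_{M+1}=Y$ and generate $Z_M,\dots,Z_1$ backwards. With probability $\gamma_\ell/\gamma_{\ell+1}$ let $Z_\ell=Z_{\ell+1}$, and otherwise let $Z_\ell$ be a fresh uniform label. Here $0/0=0$.

Let $N$ be an independent sequence of uniform variables. Take $X=(U,Z_1,\dots,Z_M,N)$ and
$$\mathcal F_\ell=\sigma\big(\min(U,u_\ell),\,Z_1,\dots,Z_\ell,\,N\big).$$
This is a filtration, and $a_\ell(U)$ is $\mathcal F_\ell$-measurable.

Given $U$, the labels form a Markov chain with uniform marginals. Hence
$$\mathbb P(Y=y\mid U,Z_1,\dots,Z_\ell,N)=\gamma_\ell\mathbf 1\{y=Z_\ell\}+(1-\gamma_\ell)/K.$$
The value at $y=Z_\ell$ is the largest, and it equals $1-a_\ell(U)$. Therefore
$$\mathbb P(Z_\ell\ne Y\mid U,N)=a_\ell(U),\qquad \max_y\mathbb P(Y=y\mid\mathcal F_\ell)\le1-a_\ell(U). \tag{8}$$

On $\{U<u_\ell\}$, the variable $U$ is observed at level $\ell$. On $\{U\ge u_\ell\}$, we have $\gamma_1=\dots=\gamma_\ell=0$, so $Z_1,\dots,Z_\ell$ are independent uniform labels whatever the value of $U$. On that event, $U$ is thus uniform on $[u_\ell,1]$ given $\mathcal F_\ell$. By (6), in both cases,
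$$a_\ell(U)=\mathbb E[\xi_\ell(U)\mid\mathcal F_\ell]\ge\mathbb E[\xi(U)\mid\mathcal F_\ell]-t_\ell. \tag{9}$$

**Step 4: the heads.** By (7) and the Fact, we can use $a_\ell(U)$ and a coordinate of $N$ to generate a uniform variable $Q_\ell$ such that
$$m_\ell(Q_\ell):=\mathbb E[a_\ell(U)\mid Q_\ell]\le\rho_\ell'(Q_\ell)\le\bar e.$$
By (8), $\mathbb P(Z_\ell\ne Y\mid Q_\ell)=m_\ell(Q_\ell)$.

Using further coordinates of $N$, let $g_\ell$ be a fresh uniform label with probability
$$\frac{\rho_\ell'(Q_\ell)-m_\ell(Q_\ell)}{\bar e-m_\ell(Q_\ell)},$$
and let $g_\ell=Z_\ell$ otherwise. Then $\mathbb P(g_\ell\ne Y\mid Q_\ell)=\rho_\ell'(Q_\ell)$. With $S_\ell=1-Q_\ell$, head $\ell$ is $\mathcal F_\ell$-measurable and has exactly the curve $\rho_\ell$. The network therefore belongs to $\mathcal P$.

**Step 5: no rule does better.** Adding independent randomness to the filtration preserves (8) and (9). For any exit rule, they give
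$$\begin{aligned}\mathbb P(\hat Y\ne Y)+\lambda\mathbb E c_\tau&\ge\sum_\ell\mathbb E\big[\mathbf 1\{\tau=\ell\}(a_\ell(U)+t_\ell)\big]\\&\ge\sum_\ell\mathbb E\big[\mathbf 1\{\tau=\ell\}\,\xi(U)\big]=W(\lambda).\end{aligned}$$
If $\mathbb E c_\tau\le b$, the risk is at least $W(\lambda)-\lambda b=V(b)$. Averaging the same inequality over the instances of a batch proves Remark 3.4. ∎

### Proof 3 (Proposition 3.5)

The first three claims are empty if $k=1$, so suppose that $k\ge2$. We compare $h$ with two simpler cascades.

*Stopping at stage $j<k$.* Set $\theta_j=0$ and remove the later stages. This raises $r_j$ by at most $s_j$. By optimality,
$$\sum_{i=j}^{k-1}d_is_i+\sum_{i=j+1}^k(r_i+a)\le s_j. \tag{10}$$
In particular $s_j\ge a>0$, and so $d_j\le1$.

Let $A_j=\sum_{i=j}^{k-1}d_is_i$, with $A_k=0$. Since $A_{j+1}\le A_j\le s_j$,
$$d_j\sqrt{s_j}=\frac{A_j-A_{j+1}}{\sqrt{s_j}}\le2\big(\sqrt{A_j}-\sqrt{A_{j+1}}\big).$$
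Summing gives $\sum_{j<k}d_j\sqrt{s_j}\le2\sqrt{A_1}\le2$.

*Deleting stage $j$, for $1<j<k$.* This saves $r_j+a$, and the segment of price $d_j$ is then charged at rate $s_{j-1}$ instead of $s_j$. By optimality,
$$r_j+a\le d_j(s_{j-1}-s_j). \tag{11}$$
With $d_k=1$ and $s_k=0$, inequality (11) also holds for $j=k$, by (10) at stage $k-1$.

Put $x_j=\sqrt{s_{j-1}}-\sqrt{s_j}$ for $2\le j\le k$. These numbers are positive by (11), and their sum is at most 1. Since $d_j\le1$, inequality (11) gives
$$r_j+a\le x_j\big(x_j+2d_j\sqrt{s_j}\big).$$
By the Cauchy–Schwarz inequality,
$$\sum_{j=2}^k\sqrt{r_j+a}\le\Big(\sum_{j=2}^k x_j\Big)^{1/2}\Big(\sum_{j=2}^k x_j+2\sum_{j=2}^kd_j\sqrt{s_j}\Big)^{1/2}\le\sqrt5.$$

It follows that every minimizer has $k-1\le\sqrt{5/a}$. The map $a\mapsto W_a(\lambda)$ on $[0,\infty)$ is the minimum of $M$ affine functions, one for each $k$, with slopes $k-1$. Its derivative is therefore at most $\sqrt{5/a}$, outside finitely many points. Integrating from $0$, where its value is $W(\lambda)$, proves the last claim. ∎

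### Proof 4 (Theorem 3.6)

**Step 1: confidence bounds.** Let $F_n$ be the empirical distribution function of $n$ independent uniform variables. Put $t=n\epsilon^2$ and fix $v\in(0,1]$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,v)\ge(\sqrt p-\sqrt v)^2$. By Chernoff's bound, with probability at least $1-2e^{-t}$,
$$|\sqrt{F_n(v)}-\sqrt v|\le\epsilon.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $m$ i.i.d. points has uniform error greater than $z$ with probability at most $2e^{-2mz^2}$. Apply it to the points in $[0,v]$, conditionally on their number. With probability at least $1-2e^{-t}$,
$$\sup_{x\le v}|F_n(x)-F_n(v)x/v|\le\epsilon\sqrt{F_n(v)/2}.$$
On both events,
$$\sup_{x\le v}|F_n(x)-x|\le\frac{\epsilon(\sqrt v+\epsilon)}{\sqrt2}+2\epsilon\sqrt v+\epsilon^2\le3\epsilon\sqrt v+2\epsilon^2.$$
Use this for $\sqrt v\in\{1/M,2/M,\dots,1\}$. With probability at least $1-4Me^{-t}$,
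$$|F_n(x)-x|\le3\epsilon\sqrt x+\zeta\qquad\text{for all }x\in[0,1],$$
and the same bound holds for left limits.

For each head, the events defining $r_\ell(\theta)$ are nested in $\theta$, and so are those defining $s_\ell(\theta)$. By the probability integral transform, each such family has an associated uniform sample for which an event of probability $p$ has empirical frequency $\hat p\in[F_n(p-),F_n(p)]$. There are $2M$ families, and $8M^2e^{-t}=\delta$. So, with probability at least $1-\delta$, all these probabilities satisfy
$$|\hat p-p|\le3\epsilon\sqrt p+\zeta.$$
We work on this event.

Solving the quadratic inequality gives $\sqrt p\le\sqrt{\hat p+\zeta}+3\epsilon$, so $p\le\psi(\hat p)$. In the other direction, $\sqrt{\hat p+\zeta}\le\sqrt{p+2\zeta}+\frac32\epsilon$, so
$$\psi(\hat p)\le p+9\epsilon\sqrt p+\big(\sqrt{2\zeta}+\tfrac92\epsilon\big)^2.$$
The last square is at most $4\zeta+41\epsilon^2$. Hence
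$$p\le\psi(\hat p)\le p+9\epsilon\sqrt p+\frac{12\epsilon}M+49\epsilon^2. \tag{12}$$

**Step 2: the value of the linear program.** Fix $\lambda\ge0$ and take the cascade $h$ of Proposition 3.5 with $a=98\epsilon^2$. Its objective involves $2k-1$ probabilities, each with weight at most 1. By (12),
$$\hat W(\lambda)\le\bar R(h)+\lambda\bar C(h)+9\epsilon\Big(\sum_{j\le k}\sqrt{r_j}+\sum_{j<k}d_j\sqrt{s_j}\Big)+(2k-1)\Big(\frac{12\epsilon}M+49\epsilon^2\Big).$$
By Proposition 3.5 and $r_1\le1$, the two sums total at most $3+\sqrt5$. Also $k\le M$, and $49(2k-1)\epsilon^2=a(k-1)+49\epsilon^2$. Therefore
$$\begin{aligned}\hat W(\lambda)&\le W_a(\lambda)+9(3+\sqrt5)\epsilon+24\epsilon+49\epsilon^2\\&\le W(\lambda)+\big(2\sqrt{490}+9(3+\sqrt5)+24+49\big)\epsilon\\&\le W(\lambda)+165\epsilon.\end{aligned}$$
This bound is uniform in $\lambda$. By (2), $\hat V(b)\le V(b)+165\epsilon$ for every $b>0$.

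By the left inequality in (12), the mixture $\hat\mu$ run without quotas has risk at most $\hat V(b)$. Its exit level $\tau$ satisfies $p_\ell:=\mathbb P(\tau>\ell)\le\sigma_\ell$.

**Step 3: the quotas.** For every sample, the constraint of the linear program reads $\sum_{\ell<M}(c_{\ell+1}-c_\ell)\sigma_\ell\le b$. The total expenditure is thus always at most
$$TB_1+\sum_{\ell<M}(c_{\ell+1}-c_\ell)\lfloor T\sigma_\ell\rfloor\le B.$$

It remains to count the instances stopped by a quota. Condition on a sample in the event of Step 1. Let $\tau_1,\dots,\tau_T$ be the exit levels without quotas. They are i.i.d., so we may write $\{\tau_i>\ell\}=\{U_i<p_\ell\}$ with independent uniform variables $U_i$.

If instance $i$ is stopped by the quota at level $\ell$, then $U_i<p_\ell$ and
$$\#\{j<i:\ U_j<p_\ell\}\ge\lfloor T\sigma_\ell\rfloor>Tp_\ell-1.$$
Put $G(x)=\#\{j<i:U_j<x\}/x$. As $x$ decreases, $G(x)$ is a martingale with mean $i-1$ and variance at most $T/x$. It is independent of $U_i$.

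Write $m=T-i+1$. Given $U_i=u$, the event above implies
$$\max_{\ell:\,p_\ell>u}\ \{G(p_\ell)-(i-1)\}>m-1/u.$$
By Kolmogorov's maximal inequality for martingales, its probability is at most
$$\min\Big\{1,\ \frac{T}{u\,(m-1/u)_+^2}\Big\}.$$
This bound is nonincreasing in $m$. Its sum over $m=1,\dots,T$ is therefore at most its integral over $(0,\infty)$, which is $1/u+2\sqrt{T/u}$. The sum is also at most $T$. Since $\min(T,1/u)\le\sqrt{T/u}$, it is at most $3\sqrt{T/u}$.

Integrating over $u$, the expected number of stopped instances is at most $6\sqrt T$. Each adds at most one error, which completes the proof. ∎

### Proof 5 (Proposition 3.7)

Let $d=\lfloor\log_2M\rfloor$ and $\gamma=\min\{1/2,\sqrt{d/(8n)}\}$. Let $X=(I,U)$, with $I$ uniform on $[d]$ and $U$ an independent uniform variable. Every head has score $U$, and the heads include all maps from $I$ to $\{1,2\}$. For $\omega\in\{-1,1\}^d$, set
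$$\mathbb P_\omega(Y=1\mid X)=(1+\gamma\omega_I)/2.$$
The law of $X$ does not depend on $\omega$, so unlabeled data carry no information. The Bayes classifier is a head and $b\ge c_M$, so $V(b)$ is at most the Bayes risk by (4).

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding sample laws is
$$\frac nd\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4n\gamma^2}d\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, any procedure therefore disagrees with the Bayes label at each value of $I$ with probability at least $1/4$.

Each disagreement raises the conditional risk by $\gamma$. The excess over the Bayes risk thus lies in $[0,\gamma]$ and has mean at least $\gamma/4$. It is consequently at least $\gamma/8$ with probability at least $1/7$. This holds on average over $\omega$, and so for some $\omega$. ∎
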